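# The Cost of Measuring a Kernel Conformal Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate conformal methods are compared by the volume of their regions. For kernel scores this volume is estimated by Monte Carlo, at a cost exponential in the dimension $d$. We ask whether that cost is necessary for the Multivariate Kernel Score (MKS) of Meyer and Xu, which is a density term minus a kernel PCA correction. The two terms give opposite answers. At the default lengthscale, the volume of a non-degenerate density-only region can be estimated within a factor $1\pm\eta$ in time polynomial in $d$, $1/\eta$ and the sample size $T$, although the region need not be convex or connected. With the correction, even the $d$-th root of the volume cannot be approximated within any polynomial factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for i.i.d. residuals under the default tuning, and the hardness exponent is optimal. Our estimator also finds an approximate mode of any Gaussian kernel density estimate in time $d\,T^{(1+o(1))\log\log T}$.

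## 1 Introduction

A split conformal predictor attains its nominal coverage whichever nonconformity score it uses [20]. Scores are therefore compared by the size of their regions. For the Mahalanobis score the region is an ellipsoid, and its volume is given by a determinant. More flexible scores yield regions known only through a membership test.

Meyer and Xu [14] propose one such score, the MKS. They decompose it into a Maximum Mean Discrepancy (MMD) term, whose sublevel sets are kernel density level sets, and a kernel PCA (KPCA) correction. They credit the correction with volume reductions that tend to grow with the dimension. Their experiments stop at $d=10$ because their volume estimator needs exponentially many samples. Is this a limitation of the estimator or of the region? If it is the region, which of the two terms is responsible?

Existing volume algorithms rely on one of two kinds of structure. Random walks handle convex and suitably star-shaped bodies [5, 3], and importance sampling handles explicit unions of simple sets [10, 2]. Kernel regions come in neither form. Within conformal prediction, Lei et al. [13] study the statistical efficiency of kernel density regions, and Dheur et al. [4] estimate sizes by importance sampling from a fitted density. Gao et al. [8] prove hardness of *finding* a small ball with given coverage, whereas our region is already given. The closest algorithmic work is that of Lee et al. [12] on the mode of a Gaussian kernel density estimate. For a constant approximation factor in high dimension they need time $O(Td+(\log T)^{O(\log^3T)})$, the best bound we know of. We know of no earlier polynomial-time algorithm or hardness theorem for the volume of either kernel region.

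We make three contributions.

1. We give a fully polynomial randomized approximation scheme for the volume of the density-only region (Theorem 3.2). It rests on a randomized mean shift whose importance weights obey a deterministic, dimension-free bound.
2. The same bound shows that this region has the volume of a single ball up to a polynomial factor (Proposition 3.3). It also improves the running time of [12] (Proposition 3.4).
3. We give elementary upper and lower bounds on the volume of the MKS region (Proposition 4.1). We prove that it is NP-hard, under randomized reductions, to tell which of the two is nearly attained (Theorem 4.2).

## 2 Background

**Kernel scores.** Let $k(x,x')=\exp(-|x-x'|^2/2\ell^2)$, with feature map $\phi$ and reproducing kernel Hilbert space $\mathcal H$. The calibration residuals are split into a fit fold $\varepsilon_1,\dots,\varepsilon_T\in\mathbb R^d$ and a quantile fold of the same size. Write
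$$p(x)=\frac1T\sum_i k(x,\varepsilon_i),\qquad \bar k=\frac1T\sum_i p(\varepsilon_i),\qquad \tilde\phi(x)=\phi(x)-\frac1T\sum_i\phi(\varepsilon_i).$$
Let $\tilde K$ be the Gram matrix of the $\tilde\phi(\varepsilon_i)$, and let $\tilde{\mathbf k}_*(x)$ have entries $\langle\tilde\phi(x),\tilde\phi(\varepsilon_i)\rangle$. The density-only score and the MKS are
$$S_0(x)=\|\tilde\phi(x)\|^2=1+\bar k-2p(x),\qquad \hat e(x)=S_0(x)-\tilde{\mathbf k}_*(x)^\top(\tilde K+\gamma I)^{-1}\tilde{\mathbf k}_*(x).$$
The subtracted term is the KPCA correction. For either score, the threshold $\hat q$ is the $\lceil(1-\alpha)(T+1)\rceil$-th smallest score on the quantile fold, where $\alpha\ge1/(T+1)$. The region $C$ is the sublevel set at $\hat q$. Translating it by the point prediction leaves its volume unchanged.

**Default tuning.** Following [14], $\ell$ is half the median distance between fit residuals, which we assume positive. The parameter $\gamma$ is the 90th percentile of the eigenvalues of $\tilde K$.

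**Volume and computation.** Let $\omega_d$ be the volume of the unit ball, and let $\operatorname{rad}(C)=(\operatorname{vol}(C)/\omega_d)^{1/d}$ be the volume radius. We call a region *non-degenerate* if some fit residual has score at most $0.9\,\hat q$. This checkable condition keeps the threshold away from the minimum of the score. Our running times count arithmetic operations, elementary functions and random draws at unit cost. Hardness refers to Turing machines with rational input.

## 3 Volume of the Density-Only Region

Rescale so that $\ell=1$. The density-only region is $L_\tau=\{p\ge\tau\}$, where $\tau=(1+\bar k-\hat q)/2>0$. Define
$$p_*=\max_xp(x),\qquad p_0=\max_ip(\varepsilon_i),\qquad H=\max\{1,\log(1/p_0)\},\qquad \Delta=\min\{1,\log(p_0/\tau)\}.$$
Since $p_0\ge1/T$, we always have $H\le\max\{1,\log T\}$.

A sample from the density estimate typically lies at distance about $\sqrt d$ from the data, far outside $L_\tau$. The appropriate proposal is a high power $p^\beta$. For integer $\beta$ this is a mixture of $T^\beta$ Gaussians, and Algorithm 1 selects a component one factor at a time. The method is sequential importance sampling in the sense of [16], applied to a product of mixtures (compare [9]). Its update is a randomized form of the mean shift [7].

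> **Algorithm 1** (Weighted Random Mean Shift). Input: $\beta>0$ and $\tau>0$.
> 1. Set $b=b_0:=\beta-\lceil\beta\rceil+1\in(0,1]$ and $W=1$. Let $c$ be a uniformly chosen fit residual.
> 2. Repeat $\lceil\beta\rceil-1$ times:
>    - compute $w_i=k(c,\varepsilon_i)^{b/(b+1)}$ for all $i$, and multiply $W$ by $\frac1T\sum_iw_i$;
>    - draw $i$ with probability proportional to $w_i$;
>    - replace $c$ by $(bc+\varepsilon_i)/(b+1)$, and then $b$ by $b+1$.
> 3. Draw $X\sim\mathcal N(c,I/\beta)$ and return
> $$V=\Big(\frac{2\pi}{\beta}\Big)^{d/2}\frac{W\,\mathbf 1\{p(X)\ge\tau\}}{F(X)},\qquad\text{where } F(x)=p(x)^{\lceil\beta\rceil-1}\cdot\frac1T\sum_ik(x,\varepsilon_i)^{b_0}.$$

**Proposition 3.1 (Bounded Weights).** *For every $x$ we have $\mathbb E[W\,k(x,c)^\beta]=F(x)$, and hence $\mathbb EV=\operatorname{vol}(L_\tau)$. On every run,*
$$W\le p_*^{\,\beta}\,\big(e\max\{\beta,1\}\big)^H.\tag{1}$$

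The proof is in Appendix A.1. Sequential importance weights usually degenerate exponentially in the number of steps. Here the step at $b$ loses at most a factor $e^{H/(b+1)}$, so the exponents add up to a harmonic sum.

**Theorem 3.2 (Approximation Scheme).** *For any data, any lengthscale, any $\tau\in(0,p_0)$ and any $\eta\in(0,1)$, one can estimate $\operatorname{vol}(L_\tau)$ within a factor $1\pm\eta$, with probability at least $3/4$, in time*
$$T^2\eta^{-2}\,(2Hd/\Delta)^{O(H)}.$$
*At the default lengthscale, for every non-degenerate density-only region, the time is $O(T^2d^6\eta^{-2})$.*

The proof is in Appendix A.4. At arbitrary lengthscales the first bound is quasi-polynomial. The proof uses two further consequences of (1), established in Appendices A.2 and A.3.

**Proposition 3.3 (Single Ball).** *Let $0<\tau<p_*$ and $r^2=2\log(p_*/\tau)$. Then $L_\tau$ contains a ball of radius $r$. If $r^2\le\sqrt d$, then*
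$$\operatorname{vol}(L_\tau)\le3\sqrt d\,(2ed/r^2)^H\,\omega_dr^d .$$

For fixed $r$ and $H$, the volume radius is therefore $r(1+O(\log d/d))$, whatever the shape and number of the residuals. Meyer and Xu argue from concentration of distances that the density term loses directional information in high dimension. Proposition 3.3 gives a volume version of this statement with no distributional assumption.

**Proposition 3.4 (Mode Finding).** *For $\eta\in(0,1]$, a point $x$ with $p(x)\ge e^{-\eta}p_*$ can be found with probability at least $0.95$ in time*
$$Td\cdot O\Big(\frac H\eta\log\frac{eH}\eta\Big)^{H+1}.$$
*For fixed $\eta$ this is at most $d\,T^{(1+o(1))\log\log T}$, at every lengthscale.*

## 4 Hardness under the KPCA Correction

### 4.1 Elementary Bounds

The MKS region contains a small ball around one residual and stays close to the data.

**Proposition 4.1 (Sandwich).** *A non-degenerate MKS region with $\hat q<1/8$ lies within distance $\ell\sqrt{\log(4+T/\gamma)}$ of the fit fold, and*
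$$\frac{\hat q^{1/2}}{20}\le\frac{\operatorname{rad}(C)}{\ell}\le T^{1/d}\sqrt{\log(4+T/\gamma)}.$$

The proof is in Appendix A.5. Suppose that $d\ge\log T$ and that $\gamma$ and $\hat q$ are polynomially small. The proposition then says that $\operatorname{rad}(C)/\ell=\hat q^{\,s+o(1)}$ for some $s\in[0,1/2]$.

### 4.2 Optimality of the Elementary Bounds

An instance of positive 1-in-3-SAT is a list of triples of Boolean variables. It is satisfiable if some assignment makes exactly one variable in each triple true. Deciding this is NP-complete [17].

**Theorem 4.2 (Sharp Inapproximability).** *Fix $\alpha\in(0,1/3)$ and $\delta\in(0,1/4)$. There is a polynomial-time map from instances of size $n$ to integers $n\le d\le T\le n^{O(1)}$ and a sampler for a distribution $P$ on $\mathbb Q^d$, with the following property. Draw both folds i.i.d. from $P$ and use the default tuning. With probability $1-o(1)$, the MKS region $C$ is non-degenerate, both $\gamma$ and $\hat q$ lie in $[T^{-O(1)},T^{-1/\delta}]$, and*
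$$\operatorname{rad}(C)\ge\ell\,\hat q^{\,\delta}\ \text{ if the instance is satisfiable},\qquad \operatorname{rad}(C)\le\ell\,\hat q^{\,1/2-\delta}\ \text{ otherwise.}$$
*Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no constant $\kappa$ for which a randomized polynomial-time algorithm estimates the volume of such regions within a factor $T^{\kappa d}$ with probability $2/3$.*

The proof is in Appendix B. By Proposition 4.1, the interval of exponents $(0,1/2)$ cannot be widened.

### 4.3 Geometry of the Hard Instances

On a tight cluster, the Gaussian kernel behaves like polynomial interpolation [1]. The MKS region then resembles a thin neighborhood of the common zeros of the low-degree polynomials that vanish on the data. We place residuals on the image of
$$(u,y)\longmapsto\big(u,\ A(u)\,y,\ z(y)\big).$$
Here $A\ge0$ vanishes exactly at the satisfying assignments, and $z(y)$ lists the products $y_vy_{v'}$ over the edges of a graph with large girth and many edges.

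If $A$ has no zero, the first two blocks determine $z$ through equations of degree nine. The region is then thin in almost all coordinates. At a zero of $A$, the second block carries no information about $y$, and the girth rules out low-degree relations among the coordinates of $z$. The region then fills all the $z$ directions.

## 5 Conclusion

The exponential cost of measuring the MKS region is avoidable for its density term. For the full score, no polynomial-time method can replace it in general, and the obstacle comes from the KPCA correction. Our hard distributions have tight clusters and a polynomially small threshold, so the theorem leaves room for fast estimates on typical data. We have not settled the case of a constant threshold, or whether the exponent $H$ in Theorem 3.2 is necessary. The results are theoretical, and the constants are not optimized.

## A Derivations and Proofs

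In Appendices A.1–A.4 we keep $\ell=1$.

### A.1 Proof of Proposition 3.1 (Bounded Weights)

**Unbiasedness.** Completing the square with $c_i'=(bc+\varepsilon_i)/(b+1)$ gives
$$k(x,c)^b\,k(x,\varepsilon_i)=w_i\,k(x,c_i')^{b+1}.$$
Let primes denote values after one iteration. Conditionally on the past,
$$\mathbb E\big[W'k(x,c')^{b+1}\big]=\frac WT\sum_iw_i\,k(x,c_i')^{b+1}=W\,k(x,c)^b\,p(x).$$
Induction gives $\mathbb E[Wk(x,c)^\beta]=F(x)$. Given $c$, the density of $X$ is $(\beta/2\pi)^{d/2}k(x,c)^\beta$. Therefore
$$\mathbb EV=\int_{L_\tau}\frac{\mathbb E[Wk(x,c)^\beta]}{F(x)}\,dx=\operatorname{vol}(L_\tau).$$

**The weight bound.** By Jensen's inequality, each factor of $W$ satisfies
$$\frac1T\sum_ik(c,\varepsilon_i)^{b/(b+1)}\le p(c)^{b/(b+1)}.\tag{2}$$
Hence $W\le p_*^{\,\beta-\Lambda}$, where $\Lambda=b_0+\sum_{i=1}^{\lceil\beta\rceil-1}(b_0+i)^{-1}$. If $\beta\le1$, then $\Lambda\le1$. Otherwise
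$$\Lambda\le b_0+\frac1{1+b_0}+\log\frac\beta{1+b_0}\le1+\log\beta,$$
because $b_0^2/(1+b_0)\le b_0/(1+b_0)\le\log(1+b_0)$. Since $p_*\ge e^{-H}$, this proves (1). ∎

### A.2 Proof of Proposition 3.3 (Single Ball)

**The inscribed ball.** Let $x_*$ maximize $p$, and let $\pi_i\propto k(x_*,\varepsilon_i)$ be probability weights. The equation $\nabla p(x_*)=0$ says that $\sum_i\pi_i(\varepsilon_i-x_*)=0$. By Jensen's inequality,
$$p(x_*+v)=p_*e^{-|v|^2/2}\sum_i\pi_ie^{\langle v,\varepsilon_i-x_*\rangle}\ge p_*e^{-|v|^2/2}.\tag{3}$$
So $L_\tau$ contains the ball of radius $r$ around $x_*$.

**A uniform bound on $V$.** We have $F\ge p^\beta/T$, since $\sum_ik(x,\varepsilon_i)^{b_0}\ge p(x)^{b_0}$. For integer $\beta$ we have $F=p^\beta$. Suppose that $\beta=sd/r^2$ with $1\le s\le1+d^{-1/2}$. Then
$$\Big(\frac{2\pi}\beta\Big)^{d/2}\Big(\frac{p_*}\tau\Big)^\beta=\Big(\frac{2\pi er^2}d\Big)^{d/2}e^{\frac d2(s-1-\log s)}\le3\sqrt d\,\omega_dr^d.$$
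Here we used $s-1-\log s\le1/(2d)$ and Stirling's bound $(2\pi e/d)^{d/2}\le\sqrt{\pi d}\,e^{1/(6d)}\omega_d$. With (1), this gives
$$0\le V\le3T\sqrt d\,\big(e\max\{\beta,1\}\big)^H\omega_dr^d,\tag{4}$$
and the factor $T$ can be dropped for integer $\beta$.

If $r^2\le\sqrt d$, then $\beta=\lceil d/r^2\rceil$ satisfies the condition on $s$, and $\beta\le2d/r^2$. Taking expectations finishes the proof. ∎

### A.3 Proof of Proposition 3.4 (Mode Finding)

Choose an integer $\beta=O((H/\eta)\log(eH/\eta))$ such that $\beta\ge3HL/\eta$, where $L=\log(e\beta)$. Run steps 1 and 2 of Algorithm 1. Integrating the identity of Proposition 3.1 and using (3),
$$\mathbb EW=(\beta/2\pi)^{d/2}\int p^\beta\ge p_*^\beta .$$
By (1), the event $W\ge p_*^\beta/2$ therefore has probability at least $(e\beta)^{-H}/2$.

Let $\tilde p\le1$ be the largest value of $p$ at the centers $c$ visited during the run. By (2), $W\le\tilde p^{\,\beta-L}$. On the event above,
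$$\log\frac{p_*}{\tilde p}\le\frac{HL+\log2}{\beta-L}\le\eta .$$
The best center from $\lceil6(e\beta)^H\rceil$ independent runs succeeds with probability at least $1-e^{-3}>0.95$. Each run costs $O(\beta Td)$. The last claim follows from $H\le\max\{1,\log T\}$. ∎

### A.4 Proof of Theorem 3.2 (Approximation Scheme)

**Choosing $\beta$.** Apply Proposition 3.4 with accuracy $\Delta/\sqrt d$. Let $\tilde p$ be the larger of $p_0$ and the value found, and put $\tilde r^2=2\log(\tilde p/\tau)\ge2\Delta$. With probability at least $0.95$,
$$\tilde r^2\le r^2\le\tilde r^2+2\Delta/\sqrt d\le(1+d^{-1/2})\,\tilde r^2 .$$
On this event (4) applies to $\beta=d/\tilde r^2$, and $\max\{\beta,1\}\le d/\Delta$.

**Averaging.** Since $\omega_dr^d\le\operatorname{vol}(L_\tau)=\mathbb EV$, inequality (4) gives
$$\mathbb EV^2\le3T\sqrt d\,(ed/\Delta)^H(\mathbb EV)^2.$$
By Chebyshev's inequality, the mean of $\lceil30T\sqrt d\,(ed/\Delta)^H\eta^{-2}\rceil$ copies of $V$ has relative error at most $\eta$ with probability at least $0.9$. Each copy costs $O(Td^2/\Delta)$. Adding the cost of mode finding gives the first bound.

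**The default lengthscale.** At least half of the pairs of fit residuals are at distance at most $2$. Hence $p_0\ge\bar k\ge e^{-2}/2$ and $H<2.7$.

At least half of the pairs are at distance at least $2$, so $\bar k\le1-(1-e^{-2})/4<0.81$. The mean embedding has norm $\sqrt{\bar k}$. Thus $S_0\ge(1-\sqrt{\bar k})^2>1/100$ everywhere, and $\hat q>1/100$. Non-degeneracy gives $p_0-\tau\ge\hat q/20$, so $\Delta\ge1/2000$. The total cost is $O(T^2d^{H+5/2}\eta^{-2})=O(T^2d^6\eta^{-2})$. ∎

### A.5 Proof of Proposition 4.1 (Sandwich)

Let $M=\sum_i\tilde\phi(\varepsilon_i)\otimes\tilde\phi(\varepsilon_i)$. The Woodbury identity gives $\hat e(x)=\|(I+M/\gamma)^{-1/2}\tilde\phi(x)\|^2$. Since $\|\phi(x)-\phi(x')\|\le|x-x'|/\ell$, the function $\sqrt{\hat e}$ is $1/\ell$-Lipschitz.

The two standard variational forms of a ridge leverage score (compare [15]) give
$$\hat e(x)\le\Big\|\phi(x)-\sum_ia_i\phi(\varepsilon_i)\Big\|^2+\gamma\sum_ia_i^2\qquad\text{whenever }\sum_ia_i=1,\tag{5}$$
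$$\hat e(x)\ge\frac{\big(f(x)-\frac1T\sum_if(\varepsilon_i)\big)^2}{\|f\|_{\mathcal H}^2+\gamma^{-1}\sum_if(\varepsilon_i)^2}\qquad\text{for all nonzero }f\in\mathcal H.\tag{6}$$
Indeed, $\hat e(x)$ is the minimum of $\|\tilde\phi(x)-\sum a_i\tilde\phi(\varepsilon_i)\|^2+\gamma|a|^2$ over $a\in\mathbb R^T$, which implies (5). Inequality (6) follows from Cauchy–Schwarz and $\langle f,Mf\rangle\le\sum_if(\varepsilon_i)^2$.

By the Lipschitz bound, $C$ contains a ball of radius $(1-\sqrt{0.9})\ell\sqrt{\hat q}\ge\ell\sqrt{\hat q}/20$.

Now let $x$ be farther than $\ell\sqrt{\log(4+T/\gamma)}$ from every $\varepsilon_i$, and take $f=k(x,\cdot)$. Then $f(\varepsilon_i)^2\le\min\{1/4,\gamma/T\}$, so (6) gives $\hat e(x)\ge1/8$. Hence $C$ is covered by $T$ balls of that radius. ∎

## B Hardness Analysis

We first build the algebraic gadget and the distribution. We then determine what the default tuning selects, and finally bound the volume in the two cases.

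### B.1 The Gadget

By adding unused variables, assume that the instance has $n$ variables and at most $n$ triples, with $n$ large. Put
$$A(u)=\sum_{i=1}^n(u_i^2-u_i)^2+\sum_{\{i,i',i''\}}(u_i+u_{i'}+u_{i''}-1)^2,$$
where the second sum is over the triples. A satisfying assignment is a zero of $A$. If $A(u)<10^{-4}$, every $u_i$ is within $0.02$ of $\{0,1\}$, and rounding $u$ satisfies every triple. So $A\ge10^{-4}$ on $\mathbb R^n$ for unsatisfiable instances.

Fix an integer $m\ge6/\delta$. Fix a graph of girth greater than $2m$ with at least $m$ times as many edges as vertices. One exists because there are graphs of arbitrarily large girth and chromatic number [6]. Let $\Gamma$ be the disjoint union of $n$ copies of it, with $N$ vertices and $D$ edges. We use coordinates
$$x=(t,u,w,z)\in\mathbb R\times\mathbb R^n\times\mathbb R^N\times\mathbb R^D.$$
Thus $d=1+n+N+D=O(n)$ and $(d-D)/d\le2/m$. Define
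$$G(u,y)=\big(u,\ A(u)y,\ (y_vy_{v'})_{vv'\in E(\Gamma)}\big),\qquad \mathcal G=\{\nu\in\mathbb Z_{\ge0}^{n+N}:|\nu|_1\le5m\}.$$
The map $G$ has degree at most $5$, and $|\mathcal G|=n^{O(1)}$.

**Lemma B.1 (Extrapolation at a Solution).** *There is $C_0=C_0(m)$ with the following property. If $u_*$ is a satisfying assignment and $z\in[-1,1]^D$, there are real weights with $\sum_\nu|a_\nu|\le n^{C_0}$ such that*
$$f(u_*,0,z)=\sum_{\nu\in\mathcal G}a_\nu f(G(\nu))\qquad\text{for every polynomial $f$ of degree at most }m.$$
*In particular, $\sum_\nu a_\nu=1$.*

*Proof.* The substitution $z_{vv'}=y_vy_{v'}$ sends a monomial $z^\xi$ to $y^{J\xi}$, where $J$ is the incidence matrix of $\Gamma$. This map is injective on monomials of degree at most $m$, a familiar property of edge rings [19]. To see it, suppose that $J\xi=J\xi'$ with $\xi\ne\xi'$. The support of $\xi-\xi'$ is then a nonempty subgraph with at most $2m$ edges and no vertex of degree one. It contains a cycle, which contradicts the girth.

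Since $A(u_*)=0$, it follows that the coefficient of $z^\xi$ in $f(u_*,0,z)$ equals the coefficient of $y^{J\xi}$ in $f(G(u_*,y))$.

The Lagrange polynomials of $\mathcal G$ in degree $5m$ are
$$L_\nu(s)=\binom{5m-\sum_is_i}{5m-|\nu|_1}\prod_i\binom{s_i}{\nu_i}.$$
Hence $f\circ G=\sum_\nu f(G(\nu))L_\nu$, and we may take
$$a_\nu=\sum_{|\xi|\le m}z^\xi\,[y^{J\xi}]L_\nu(u_*,y),$$
where the brackets extract a coefficient. On the complex unit polydisc, $|L_\nu|\le(n+N+10m)^{5m}$. By Cauchy's estimate the same bound holds for each extracted coefficient. Summing over $\xi$ and $\nu$ proves the claim. ∎

### B.2 The Distribution

Choose a constant integer $j\ge2$ so large that $T=\lceil n^{j-1/2}\rceil$ satisfies
$$T\ge n\big(|\mathcal G|\,n^{2C_0}+(d+1)^m\big).\tag{7}$$
With $B=\binom nj$, we have $(n+1)^{j-1}=o(T)$ and $T=o(B)$. For a large constant integer $Q$, chosen last, put
$$\rho=n^{-Qj},\qquad\sigma=n^{-Qm},\qquad\zeta=(n\sigma^2)^j=n^j\rho^{2m}.$$
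From now on, the exponents in $n^{O(1)}$ and the constants $c_1,C_1>0$ may change from line to line, but do not depend on $Q$.

Let $P$ be the equal mixture of three components:

- the *core* $(0,\rho G(\nu))$, with $\nu$ uniform on $\mathcal G$;
- the *cube* $(2,\sigma s,0,0)$, with $s$ uniform on $\{\pm1\}^n$;
- the *anchor* $(4,0,0,0)$.

The core encodes the instance, the cube determines $\gamma$ and $\hat q$, and the spacing determines $\ell$.

### B.3 The Default Tuning

The next lemma uses the separation of kernel eigenvalues by degree on the hypercube. This phenomenon is known (see [11]), and we prove what we need directly.

**Lemma B.2 (Tuning Parameters).** *With probability $1-o(1)$, each $\nu\in\mathcal G$ is drawn at least $T/(6|\mathcal G|)$ times in the fit fold, the region is non-degenerate, and*
$$1\le\ell\le2,\qquad c_1\zeta\le\gamma\le20\zeta,\qquad c_1\zeta\le\hat q\le C_1T\zeta .$$

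*Proof.* By Chernoff's bound and (7), the claim on $\nu$ holds and each component receives $(1/3+o(1))T$ points of each fold.

**Lengthscale.** Up to $o(1)$, a fraction $1/3$ of the pairwise distances is $o(1)$, a fraction $4/9$ lies in $[2,2+o(1)]$, and the rest are at least $4$. So $1\le\ell\le2$.

The $i$-th derivative of $\phi$ along a unit vector has norm $\sqrt{(2i-1)!!}/\ell^i\le i!$. Consequently the Taylor polynomial $\phi_{<i}$ of degree $i-1$ at any point $x_0$ satisfies
$$\|\phi(x)-\phi_{<i}(x)\|\le|x-x_0|^i.\tag{8}$$

**Upper bound on $\gamma$.** Let $U\subset\mathcal H$ be the span of:

- the Taylor coefficients of $\phi$ of degree at most $m$ at the origin;
- those of degree less than $j$ in the variables $u$ at $(2,0,0,0)$;
- the feature of the anchor.

Then $\dim U=o(T)$. By (8), every $\phi(\varepsilon_i)$ has squared distance at most $\max\{\zeta,n^{O(1)}\rho^{2m+2}\}=\zeta$ from $U$. So the eigenvalues of the uncentered Gram matrix beyond the largest $\dim U$ sum to at most $T\zeta$. Centering does not increase any eigenvalue. Since $\gamma$ sits at rank $T/10+O(1)$ from the top, $\gamma\le20\zeta$.

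**Lower bound on $\gamma$.** Put $b=(1-e^{-2\sigma^2/\ell^2})/2\in[\sigma^2/5,\sigma^2]$ and $\chi_I(s)=\prod_{i\in I}s_i$. On the cube, the kernel equals
$$\prod_{i=1}^n(1-b+bs_is_i')=\sum_Ib^{|I|}(1-b)^{n-|I|}\chi_I(s)\chi_I(s').\tag{9}$$
Its part of degree $j$ is $\mu\psi(s,s')$, where
$$\psi(s,s')=\frac1B\sum_{|I|=j}\chi_I(s)\chi_I(s'),\qquad\mu=Bb^j(1-b)^{n-j}\ge c_1\zeta .$$
We have $\psi(s,s)=1$ and $\mathbb E_{s'}\psi(s,s')^2=1/B$.

Let $\Psi$ be the matrix of $\psi$ on the cube points of the fit fold. Then $\mathbb E\|\Psi-I\|_F^2\le T^2/B=o(T)$. With probability $1-o(1)$, all but $o(T)$ eigenvalues of $\Psi$ therefore exceed $1/2$. The other terms of (9) are positive semidefinite. By interlacing, $\tilde K$ has at least $T/4$ eigenvalues above $\mu/2$, so $\gamma\ge c_1\zeta$.

**Lower bound for a fresh cube point.** Let $x=(2,\sigma s,0,0)$ be drawn independently of the fit fold. By (9), the function $\sigma s'\mapsto\psi(s,s')$ extends to a function $h$ of squared norm $1/\mu$ in the Gaussian RKHS on $\mathbb R^n$.

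Choose $g$ in the Gaussian RKHS on $\mathbb R$ with $g(2)=1$ and $g(0)=g(4)=0$. Its norm can be bounded uniformly for $\ell\in[1,2]$. Put
$$f(t,u,w,z)=g(t)\,h(u)\,e^{-(|w|^2+|z|^2)/2\ell^2}.$$
Then $f(x)=1$ and $\|f\|^2\le C_1/\zeta$. The values $f(\varepsilon_i)$ do not depend on $\ell$, and $\mathbb E\sum_if(\varepsilon_i)^2\le T/B=o(1)$. By (6), $\hat e(x)\ge c_1\zeta$ with probability $1-o(1)$.

**Upper bound for a fresh cube point.** Give $x$ the index $0$ and adjoin it to the cube points of the fit fold. Let $\Pi$ be the orthogonal projection onto the vectors of values, at these points, of polynomials in $u$ of degree less than $j$. Its trace is $o(T)$. By exchangeability and Markov's inequality, $\Pi_{00}\le1/2$ with probability $1-o(1)$.

The weights $a_i=\Pi_{0i}/(1-\Pi_{00})$, for $i\ne0$, reproduce all these polynomials at $x$. They satisfy $\sum a_i^2=\Pi_{00}/(1-\Pi_{00})\le1$. By (5) and (8),
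$$\hat e(x)\le(1+\sqrt T)^2\zeta+\gamma\le C_1T\zeta .$$

**Threshold.** Apply (5) with equal weights on the copies of a core point or of the anchor. This shows that all these points have score at most $6|\mathcal G|\gamma/T=o(\zeta)$. By Markov's inequality, with probability $1-o(1)$ all but $o(T)$ cube points of the quantile fold have score in $[c_1\zeta,C_1T\zeta]$. Since $0<\alpha<1/3$, the threshold lies in the same interval. The anchor witnesses non-degeneracy. ∎

### B.4 The Volume Gap

We work on the event of Lemma B.2. Comparing the unit ball with cubes gives
$$\tfrac12\operatorname{vol}(C)^{1/d}\le\operatorname{rad}(C)\le\sqrt d\,\operatorname{vol}(C)^{1/d}.$$

**Lemma B.3 (Satisfiable Instances).** *If the instance is satisfiable, then $\operatorname{rad}(C)\ge n^{-O(1)}\rho^3$.*

*Proof.* Let $x=(0,\rho u_*,0,\rho z)$ with $z\in[-1,1]^D$. Spread each weight $a_\nu$ of Lemma B.1 equally over the draws of $\nu$. The resulting weights reproduce at $x$ the Taylor polynomial of $\phi$ of degree $m$ at the origin. By (5), (7) and (8),
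$$\hat e(x)\le n^{O(1)}\rho^{2m+2}+6\gamma|\mathcal G|n^{2C_0}/T=o(\zeta),$$
uniformly in $z$.

Since $\sqrt{\hat e}$ is $1$-Lipschitz, $C$ contains every point within $\sqrt{\hat q}/2$ of this $D$-dimensional cube. Therefore
$$\operatorname{vol}(C)\ge(2\rho)^D(\hat q/d)^{(d-D)/2}.$$
Now use $\hat q\ge c_1\rho^{2m}$ and $(d-D)/d\le2/m$. ∎

**Lemma B.4 (Unsatisfiable Instances).** *If the instance is unsatisfiable, then $\operatorname{rad}(C)\le n^{O(1)}\rho^{m-10}$.*

*Proof.* For each edge $vv'$, consider the polynomial of degree nine
$$R_{vv'}(t,u,w,z)=A(u/\rho)^2\,\frac{z_{vv'}}\rho-\frac{w_vw_{v'}}{\rho^2}.$$
It vanishes on all three components of $P$.

Let $x\in C$. By Proposition 4.1, $|x|\le n$ for large $n$. The functions
$$x'\longmapsto k(x,x')\,\frac{(x'-x)^\xi}{\ell^{|\xi|}\sqrt{\xi!}}$$
are orthonormal in $\mathcal H$ [18]. Expanding $R_{vv'}$ around $x$ shows that $f=k(x,\cdot)R_{vv'}$ has norm at most $n^{O(1)}\rho^{-9}$. Since $f$ vanishes on the fit fold, (6) gives
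$$|R_{vv'}(x)|\le\sqrt{\hat q}\,\|f\|\le n^{O(1)}\rho^{m-9}.$$

For fixed $(t,u,w)$, the polynomial $R_{vv'}$ is affine in $z_{vv'}$ with slope at least $10^{-8}/\rho$. Each coordinate of $z$ is thus confined to an interval of length $n^{O(1)}\rho^{m-8}$. By Fubini's theorem,
$$\operatorname{vol}(C)\le(2n)^{d-D}\big(n^{O(1)}\rho^{m-8}\big)^D.$$
Finally, $(m-8)D/d\ge(m-8)(1-2/m)\ge m-10$. ∎

### B.5 Proof of Theorem 4.2 (Sharp Inapproximability)

Choose $Q$ so large that $1/\rho$ exceeds twice each factor $n^{O(1)}$ above, including $T$. Then $\gamma$ and $\hat q$ lie in $[\rho^{2m+1},\rho^{2m-1}]$, which is contained in $[T^{-O(1)},T^{-1/\delta}]$ with an exponent now depending on $Q$. Recall that $m\ge6/\delta$. In the satisfiable case,
$$\operatorname{rad}(C)/\ell\ge\rho^4\ge\hat q^{\,4/(2m-1)}\ge\hat q^{\,\delta}.$$
In the unsatisfiable case,
$$\operatorname{rad}(C)/\ell\le\rho^{m-11}\le\hat q^{\,(m-11)/(2m+1)}\le\hat q^{\,1/2-\delta}.$$

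The residuals have rational coordinates of $O(\log n)$ bits, and the $2T$ samples can be drawn in polynomial time with negligible error. The two bounds $\rho^4$ and $2\rho^{m-11}$ on $\operatorname{rad}(C)$ are explicit, and their ratio is at least $T^{m-15}/2$. Given $\kappa$, take $m>2\kappa+16$. An estimate of the volume within a factor $T^{\kappa d}$ gives the volume radius within a factor $T^\kappa$, and so decides the instance with probability at least $2/3-o(1)$. This would place NP in BPP. ∎

**Remark.** The volume gap does not depend on $P$ being discrete. Move every residual by at most $\zeta^4$. Then $\ell$ and all kernel values change by $O(\zeta^4)$, and $\gamma$ changes by $O(T\zeta^4)$. Hence $\hat e$ changes uniformly by $O(T^2\zeta^4/\gamma^2)=o(\zeta)$, and all the score estimates above are preserved up to constants. The same gap therefore holds when $P$ is convolved with the uniform distribution on a ball of radius $\zeta^4$.
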